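\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\Large\bf Exact confidence intervals of optimal length for the Hurst parameter of a fractional Brownian motion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}: We construct confidence intervals for the Hurst parameter $H$ that are valid for every sample size $n\ge2$ and every $H\in(0,1)$, with known or unknown scale. Their expected length attains the Fisher information bound, including its constant, with a non-asymptotic remainder that allows $H$ to approach the boundary. Matching lower bounds hold for all confidence sets. For unknown scale and $1/n\ll H\ll1$, the optimal length is $2z\sqrt{H/n}$, where $z$ is the usual normal quantile.

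\smallskip
\noindent{\bf Key words}: Exact confidence intervals; Fisher information; Fractional Brownian motion; Hurst parameter; Toeplitz matrices.

\smallskip
\noindent{\bf 2020 Mathematics Subject Classification:} 60G22; 62F25; 62M09.}

\section{Introduction}

Let $B$ be a fractional Brownian motion of unknown Hurst parameter $H\in(0,1)$, that is, a centered Gaussian process with $B_0=0$ and $\E(B_t-B_s)^2=|t-s|^{2H}$. The data are the $n\ge2$ increments
$$X_k=\sigma\big(B_{k\delta}-B_{(k-1)\delta}\big),\qquad k=1,\dots,n,$$
where the step $\delta\in[1/n,2/n]$ is known. We consider two cases:
\begin{center}
(K) the scale is known, $\sigma=1$;\qquad (U) the scale $\sigma>0$ is unknown.
\end{center}
Up to a shift of $n$, the setting of Breton, Nourdin and Peccati \cite{BNP} is (K) with $\delta=1/(n-1)$. As in that paper, a confidence interval of level $1-\alpha$ is called \textsl{exact} if, for the given $n$, it contains $H$ with probability at least $1-\alpha$ whatever the parameters. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$, with $\Phi$ the standard normal distribution function.

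\smallskip
Our purpose is to determine how short an exact interval can be. The covariance matrix of $X$ is $\sigma^2\delta^{2H}R_H$, where $R_h$ is the Toeplitz matrix with entries $\frac12(|k+1|^{2h}-2|k|^{2h}+|k-1|^{2h})$. Set
$$\Sigma_h=\delta^{2h}R_h\ \text{ in case (K)},\qquad \Sigma_h=(\det R_h)^{-1/n}R_h\ \text{ in case (U)},$$
and, with dots denoting derivatives in $h$,
\begin{equation}\label{defI}
A_h=\Sigma_h^{-1/2}\dot\Sigma_h\Sigma_h^{-1/2},\qquad I(h)=\tfrac12\tr A_h^2,\qquad d(h,t)=\Big|\int_h^t\sqrt{I(s)}\,ds\Big|.
\end{equation}
Thus $I(H)$ is the Fisher information of the sample about $H$, with $\sigma$ treated as a nuisance parameter in case (U). Finally, let
$$\eps(h)=\frac1{\sqrt{1+nh}}\ \text{ in (K)},\qquad
\eps(h)=\max\Big\{\frac1{\sqrt{1+nh}},\frac{\log n}{\sqrt n},\frac1{1+\sqrt n(1-h)}\Big\}\ \text{ in (U)}.$$
We construct an exact interval $J$ whose length $|J|$ satisfies
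\begin{equation}\label{intro}
\E|J|\le\frac{2z+C\eps(H)}{\sqrt{I(H)}},\qquad n\ge n_0,
\end{equation}
where $C$ and $n_0$ depend only on $\alpha$. This holds for all $H\in(0,1)$ in case (K), and for all $H\le1-n^{-1/2}$ in case (U). In the remaining range, $|J|$ is still $O(I(H)^{-1/2})$ in probability. We also prove that the order $I(H)^{-1/2}$ cannot be improved at any $H$, and that the constant $2z$ is locally minimax whenever $\eps(H)\to0$.

\smallskip
The first exact interval was obtained in \cite{BNP}, from a concentration inequality of Nourdin and Viens \cite{NV}. It requires a known bound $H\le H^*<1$ and a large enough sample. Breton and Coeurjolly \cite{BC} dispensed with $H^*$, allowed small samples, reduced the constants and treated case (U). For fixed $H$ their lengths have the right orders, $1/(\sqrt n\log n)$ and $1/\sqrt n$. In case (K) at level $95\%$, the constant in front of $1/(\sqrt n\log n)$ exceeds $9.3$ in \cite{BNP}, and is $6.27$ in \cite{BC} for the same statistic. Ours is the optimal value $2.77$. When $H$ is small we improve the order as well; see Remark \ref{rem}. The concentration method was extended to other Gaussian processes in \cite{KM}, and Angelini \cite{An} obtains confidence sets by inverting exact Monte Carlo tests of Kolmogorov--Smirnov type.

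Asymptotic efficiency at a fixed $H$ is well understood \cite{Da,CI,CGLL,Ka,BF}, but that theory gives neither finite-sample coverage nor uniformity at the endpoints of $(0,1)$. To our knowledge, no exact interval for $H$ has previously been shown to attain the information bound, even for fixed $H$. The analogous goal for means is pursued in \cite{RM}.

\smallskip
Section \ref{S2} contains the main technical work, namely estimates on $\Sigma_h$ that are uniform in both $n$ and $h$. The interval is defined and analyzed in Section \ref{S3}.

\section{Uniform inequalities for quadratic forms}\label{S2}

The letters $c,C$ denote positive constants depending at most on $\alpha$, and $a\asymp a'$ means $ca'\le a\le Ca'$. Unless stated otherwise we assume $n\ge n_0$, where $n_0$ is large and depends at most on $\alpha$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Put
$$\bar h=h+\frac1n,\qquad M(h)=\frac1{\bar h}+\log n+\frac1{1-h},\qquad N(h)=\sqrt{\frac n{\bar h}}+\frac1{1-h},$$
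so that $M\le CN$. Let $\tilde A_h=\Sigma_h^{-1/2}\ddot\Sigma_h\Sigma_h^{-1/2}$, $\xi_h=\Sigma_h^{-1/2}X$, and
$$p_h=(\det\Sigma_h)^{-1/2}e^{-|\xi_h|^2/2}\ \text{ in case (K)},\qquad p_h=|\xi_h|^{-n}\ \text{ in case (U)}.$$
Then $p_t/p_h$ is the likelihood ratio of $X$ in case (K). In case (U) it is that of $X/|X|$, as one sees in polar coordinates. We write $\PP_h,\E_h$ when the Hurst parameter is $h$.

\begin{theorem}\label{T2}
For all $h,t\in(0,1)$, the following hold.
\begin{enumerate}
\item[\rm(a)] $\sqrt{I(h)}\asymp\sqrt n\,\big(\log n+\bar h^{-1/2}+(1-h)^{-1}\big)$ in case {\rm(K)}, and $\sqrt{I(h)}\asymp N(h)$ in case {\rm(U)}.
\item[\rm(b)] $\|A_h\|\le C\eps(h)\sqrt{I(h)}$, \ $\|\tilde A_h\|_F\le C\eps(h)I(h)$, \ and \ $|\eps(h)^{-1}-\eps(t)^{-1}|\le Cd(h,t)$.
\item[\rm(c)] $\E_h\sqrt{p_t/p_h}\le Ce^{-c\,d(h,t)}$.
\end{enumerate}
\end{theorem}

We first normalize the covariance so that it increases with $h$. For $x\in\mathbb C^n$, let $\hat x(\lambda)=\sum_kx_ke^{i(k-1)\lambda}$. Frequencies range over $[-\pi,\pi]$. The spectral representation of fractional Gaussian noise reads
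$$x^*R_hx=\frac{\Gamma(2h+1)\sin\pi h}{2\pi}\int|\hat x(\lambda)|^2|1-e^{i\lambda}|^2\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2h}\,d\lambda.$$
Let $\rho_h(\lambda)=h\sum_{k\ne0}|2k+\lambda/\pi|^{-1-2h}$. The only singularity of the Hurwitz zeta function is a simple pole of residue one, so $\rho$ extends to a smooth positive function on $[0,1]\times[-\pi,\pi]$, with $\rho_0=1/2$. Fix $b\ge0$ with $b\rho+\dot\rho\ge0$, and define $f_h$ and the matrix $G_h$ by
\begin{equation}\label{deff}
f_h(\lambda)=e^{bh}|1-e^{i\lambda}|^2\big(h(\pi/|\lambda|)^{1+2h}+\rho_h(\lambda)\big),\qquad x^*G_hx=\int|\hat x|^2f_h.
\end{equation}
Since $\sin(\pi h)/(h(1-h))$ is smooth and positive on $[0,1]$, we have
\begin{equation}\label{beta}
\delta^{2h}R_h=e^{-\beta(h)}G_h,\qquad \dot\beta=2\log\frac1\delta+\frac1{1-h}+O(1),\qquad|\ddot\beta|\le\frac C{(1-h)^2}.
\end{equation}
Note that $h+y^{1+2h}\asymp h+y$ for $y\in(0,1]$, because $y^{2h}\ge h^{2h}\ge e^{-2/e}$ when $y\ge h$. With $\ell=\log(e\pi/|\lambda|)$ and $\psi=(h+|\lambda|)^{-1}+\ell$, differentiation of (\ref{deff}) therefore gives
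\begin{equation}\label{fb}
f_h\asymp|\lambda|^{1-2h}(h+|\lambda|),\qquad0\le\dot f_h\le C\psi f_h,\qquad|\ddot f_h|\le C\ell\psi f_h.
\end{equation}
Set $P_h=G_h^{-1/2}\dot G_hG_h^{-1/2}$, which is positive semidefinite, and $Q_h=G_h^{-1/2}\ddot G_hG_h^{-1/2}$. We often omit the index $h$.

\begin{lemma}\label{L1}
One has $\|P\|\le CM$, $\|P\|_F\le CN$, $\|Q\|_F\le CMN$ and
$$\tr P\le Cn\log(e/h)+C/(1-h).$$
\end{lemma}

\noindent{\bf Proof.} Let $e_1,\dots,e_n$ be the transforms $\hat x$ of the columns of $G^{-1/2}$. They are orthonormal in $L^2(f)$, and
$$K(\lambda):=\sum_j|e_j(\lambda)|^2=\max\{|\hat x(\lambda)|^2:x^*Gx=1\}.$$
Since $P_{jk}=\int\bar e_je_k\dot f$, and likewise for $Q$, Bessel's inequality yields
\begin{equation}\label{bessel}
\tr P=\int K\dot f,\qquad\|P\|_F^2\le\int(\dot f/f)^2Kf,\qquad\|Q\|_F^2\le\int(\ddot f/f)^2Kf.
\end{equation}

\textsl{Bounds on $K$.} Let $D_m(\theta)=\sum_{k=0}^{m-1}e^{ik\theta}$, so that $|D_m(\theta)|/m\le C/(1+m|\theta|)$ for $|\theta|\le\pi$. A trigonometric polynomial $g$ with at most $k$ terms satisfies $|g(\lambda)|^2\le\frac k{2\pi}\int|g|^2$. Hence
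\begin{equation}\label{nik}
|\hat x(\lambda)|^2\le\frac{n+2m}{2\pi}\int|\hat x(\mu)|^2\,\Big|\frac{D_m(\mu-\lambda)}m\Big|^4d\mu.
\end{equation}
The weight $w(\lambda)=(|\lambda|+1/n)^{1-2h}(\bar h+|\lambda|)$ satisfies
\begin{equation}\label{w}
w(\lambda)\le(1+n\theta)^2w(\mu),\quad\text{where $\theta$ is the distance from $\lambda$ to $\mu$ on the circle.}
\end{equation}
So (\ref{nik}) with $m=n$ gives $\sup|\hat x|^2w\le C_1n\int|\hat x|^2w$. The set $\{|\mu|\le1/(4C_1n)\}$ thus carries at most half of the last integral, and $w\asymp f$ outside this set. Consequently
\begin{equation}\label{Kw}
\int|\hat x|^2w\le C\,x^*Gx,\qquad K\le Cn/w.
\end{equation}
In particular $Kf\le Cn$ for $|\lambda|\ge1/n$. For $y=n|\lambda|\le1$, we claim that
\begin{equation}\label{Klow}
Kf\le Cn\,y^{1-2h}(1-h+y^2)\,(h+|\lambda|)/\bar h.
\end{equation}
If $h\le1/2$, this is contained in (\ref{Kw}). If $h>1/2$, take $x^*Gx=1$ and put $g=\hat xD_n/n$ and $\omega=n^{2-2h}$. By (\ref{w}) and (\ref{Kw}), $\sup|g|^2\le C\omega$, so Bernstein's inequality gives $|g(\lambda)-g(0)|^2\le C\omega y^2$. Integrate the inequality $|g(0)|^2\le2|\hat x(\lambda)|^2+C\omega y^2$ against $f$ over $|\lambda|\le1/n$. On this set $\int f\asymp1/(\omega(1-h))$ and $\int y^2f\le C/\omega$, whence $|g(0)|^2\le C\omega(1-h)$. As $|\hat x|\asymp|g|$ there, we get $K\le C\omega(1-h+y^2)$, which is (\ref{Klow}).

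\textsl{Integration.} We next check that
\begin{equation}\label{low}
\int_{|\lambda|\le1/n}\ell^j\psi^kKf\le CM^{j+k},\qquad j,k\in\{0,1,2\}.
\end{equation}
If $h\ge1/n$, use (\ref{Klow}), the bound $\ell\le\psi\le C(M+\log(1/y))$, and $\int_0^1y^{a-1}\log^l(1/y)\,dy=l!\,a^{-l-1}$. If $h<1/n$, then $M\ge n/2$ and $\ell\le Cn\log(e/y)$, so $\psi\le C\log(e/y)/(h+|\lambda|)$. The integral is then at most $Cn^{j+k}\int_0^1y^{-2h}\log^4(e/y)\,dy\le CM^{j+k}$.

On $\{|\lambda|\ge1/n\}$ we have $\ell\le\psi\le CM$, $\int\psi\le C\log(e/h)$ and $\int\psi^2\le C/\bar h$. Together with (\ref{fb}), (\ref{bessel}) and (\ref{low}), this proves the bounds on $\tr P$, $\|P\|_F$ and $\|Q\|_F$. Finally, if $x^*Gx=1$, then $x^*\dot Gx\le CM+C\int_{|\lambda|\le1/n}\psi Kf\le CM$. \qed

\medskip
The second lemma says that a change of $h$ cannot be imitated by a change of scale.

\begin{lemma}\label{L2}
Let $0<h<t<1$ and $\mathcal N=\int_h^tN(s)\,ds$. Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the logarithms of the eigenvalues of $G_h^{-1}G_t$, and let $\bar\mu$ be their mean. Then $\bar\mu\le C\mathcal N/\sqrt n$, and there is an index $k$ such that
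$$\sqrt k\,(\mu_k-2\bar\mu)\ge c\,\mathcal N.$$
\end{lemma}

\noindent{\bf Proof.} The first claim follows from $n\bar\mu=\int_h^t\tr P_s\,ds$ and $\tr P\le\sqrt n\|P\|_F$. For $x\ne0$ write $v(s)=x^*G_sx$. By the min-max principle, $\mu_k\ge a$ as soon as $\int_h^t\dot v/v\ge a$ on a subspace of dimension $k$. We use two kinds of subspaces.

For $x=(1,\dots,1)$ we have $x^*R_sx=n^{2s}$. So (\ref{beta}) gives $\dot v/v\ge1/(1-s)$, and
\begin{equation}\label{top}
\mu_1\ge\Delta_1:=\log\frac{1-h}{1-t}.
\end{equation}

Next, for $1\le m\le n/2$, let $V_m$ consist of the $x$ with $\hat x(\lambda)=D_m(\lambda)^2q(e^{im\lambda})$, where $q$ is a polynomial of degree at most $\lfloor n/m\rfloor-2$. Then $\dim V_m\ge n/(3m)$. For $x\in V_m\setminus\{0\}$, let $\nu$ be the probability measure with density proportional to
$$|\hat x(\lambda)|^2|1-e^{i\lambda}|^2=|D_m(\lambda)|^2|g(m\lambda)|^2,\qquad g(\theta)=(1-e^{i\theta})q(e^{i\theta}).$$
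By Parseval's identity, this function has integral $m\int|g|^2$. Since $|D_m|\ge2m/\pi$ on $[-\pi/m,\pi/m]$, that interval has $\nu$-measure at least $4/\pi^2$. Hence
$$U(s):=\int(\pi/|\lambda|)^{1+2s}d\nu\ge\max(1,m/3),\qquad0<s<1.$$
The function $\log U$ is convex and vanishes at $s=-1/2$, so $\dot U/U\ge\frac23\log U$. By (\ref{deff}) and the choice of $b$,
\begin{equation}\label{Vm}
\frac{\dot v}v\ge\frac{U+s\dot U}{sU+C}\ge c\,\frac{1+s\log m}{s+1/m}\qquad\text{on }V_m.
\end{equation}

Put $\Delta_0=(t-h)\sqrt{n/\bar t}$, so that $\mathcal N\le2\Delta_0+\Delta_1$. Let $L\ge1$ be an absolute constant, chosen in the first of the following three cases.

\textsl{Case 1: $\Delta_0>\Delta_1$ and $nt\ge4L$.} Here $\Delta_1/n\le\Delta_0/n\le t-h$. Also $\int_h^t\log(e/s)\,ds\le(t-h)\log(e^2/t)$. The trace bound of Lemma \ref{L1} thus gives
$$\bar\mu\le C_2(t-h)\log(e/t).$$
Take $m=\lceil L/t\rceil\le n/2$ and $k=\dim V_m\ge nt/(6L)$. Integrating (\ref{Vm}) over $[(h+t)/2,t]$, and using $\dot v\ge0$ elsewhere, we get
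$$\mu_k\ge c_2(t-h)(1/t+\log L).$$
Neither $c_2$ nor $C_2$ depends on $L$. Choose $L$ so that $c_2(\frac1{2t}+\log L)\ge2C_2\log(e/t)$ for all $t\in(0,1)$. Then $\sqrt k(\mu_k-2\bar\mu)\ge c(t-h)\sqrt{n/t}\ge c\mathcal N$.

\textsl{Case 2: $\Delta_0>\Delta_1$ and $nt<4L$.} With $m=\lfloor n/2\rfloor$, (\ref{Vm}) gives $\mu_1\ge cn(t-h)\ge c\Delta_0\ge c\mathcal N/3$. Since $\bar\mu\le C\mathcal N/\sqrt n$ and $n\ge n_0$, we can take $k=1$.

\textsl{Case 3: $\Delta_0\le\Delta_1$.} By (\ref{top}), $\mu_1\ge\mathcal N/3$, and again $k=1$ works. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T2}.} We have $\Sigma=e^{-\vartheta}G$, with $\vartheta=\beta$ in case (K) and $\vartheta=\frac1n\log\det G$ in case (U). Therefore
\begin{equation}\label{AP}
A=P-\dot\vartheta\,\Id,\qquad\tilde A-A^2=Q-P^2-\ddot\vartheta\,\Id.
\end{equation}
In case (U), these are the traceless parts of $P$ and of $Q-P^2$.

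(a) In Lemma \ref{L2}, divide by $t-h$ and let $h\uparrow t$ along a sequence on which $k$ is constant. The numbers $\mu_j/(t-h)$ tend to the eigenvalues of $P_t$. So the traceless part of $P_t$ has Frobenius norm at least $cN(t)$. With Lemma \ref{L1}, this settles case (U). In case (K), it gives $\|A\|_F\ge cN$. Since $\big|\|A\|_F-\sqrt n\dot\beta\big|\le\|P\|_F\le CN$, we obtain
\begin{equation}\label{IK}
\sqrt I\asymp N+\sqrt n\,\dot\beta,
\end{equation}
and (\ref{beta}) concludes.

(b) By Lemma \ref{L1}, (\ref{beta}), (\ref{AP}) and (a), we have $\|A\|\le CM$ and $\|\tilde A\|_F\le CM\sqrt I$ in both cases. Part (a) also gives $M\le C\eps\sqrt I$. Lastly, the derivatives of $\sqrt{1+nh}$ and $\sqrt n(1-h)$ are bounded in absolute value by $C\sqrt{n/\bar h}\le C\sqrt{I(h)}$.

(c) By symmetry we may take $h<t$, and we use the notation of Lemma \ref{L2}. The Hellinger affinity between the centered Gaussian laws with covariances $G_h$ and $e^{-\tau}G_t$ is $e^{-F(\tau)/2}$, where
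$$F(\tau)=\sum_j\log\cosh\frac{\mu_j-\tau}2.$$
If at least $l\ge1$ of the numbers $|\mu_j-\tau|$ are at least $a\ge0$, then $F(\tau)\ge cl\min(a,a^2)\ge c(a\sqrt l-1)$. Now at least $n/2$ of the $\mu_j$ lie in $[0,2\bar\mu]$. So, for every $\tau$, at least $k/2$ of the $\mu_j$ are at distance at least $(\mu_k-2\bar\mu)/2$ from $\tau$, and at least $n/2$ are at distance at least $|\tau|-2\bar\mu$. By Lemma \ref{L2},
$$F(\tau)\ge c\mathcal N-C\qquad\text{and}\qquad F(\tau)\ge c\sqrt n|\tau|-C\mathcal N-C.$$
A convex combination gives $F(\tau)\ge c(\mathcal N+\sqrt n|\tau|)-C$. In case (K), take $\tau=\beta(t)-\beta(h)$ and use (\ref{IK}).

In case (U), we need the affinity $\mathcal A$ between the two laws of $X/|X|$. Given the direction, $|X|^2$ is a multiple of a $\chi^2_n$ variable under each of the two Gaussian laws above. The conditional affinity is therefore $\cosh((\tau-\tau_0)/2)^{-n/2}$, where $\tau_0$ depends on the direction but not on $\tau$. Put $\kappa_a=\int_{\mathbb R}\cosh(\tau/2)^{-a}d\tau$. Integrating over $\tau$, and then applying H\"older's inequality to $n$ factors, we find
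$$\mathcal A\,\kappa_{n/2}=\int_{\mathbb R}e^{-F/2}\le e^{-\inf F/4}\int_{\mathbb R}e^{-F/4}\le e^{-\inf F/4}\kappa_{n/4}.$$
As $\cosh\tau\ge\cosh^2(\tau/2)$, we have $\kappa_{n/4}\le2\kappa_{n/2}$. Thus $\mathcal A\le Ce^{-c\mathcal N}$, and $\mathcal N\asymp d(h,t)$ by (a). \qed

\medskip
In two regimes, the information has a simple equivalent.

\begin{prop}\label{Pinfo}
In case {\rm(K)} with $h$ fixed, $I(h)\sim2n\log^2n$ as $n\to\infty$. If $h\to0$ and $nh\to\infty$, then $I(h)\sim n/h$ in case {\rm(U)}, and $I(h)\sim2n\log^2n+n/h$ in case {\rm(K)}.
\end{prop}

\noindent{\bf Proof.} By (\ref{AP}), the information in case (U) is $\frac12(\|P\|_F^2-(\tr P)^2/n)$, and in case (K) one adds $\frac n2(\dot\beta-\tr P/n)^2$. In both regimes $\tr P/n=O(\log(e/h))$. For fixed $h$ we have $\|P\|_F^2=O(n)$, which gives the first claim. It remains to prove that $\|P\|_F^2\sim2n/h$ when $h\to0$ and $nh\to\infty$.

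Fix $L>1$ and let $E=\{\lambda:h/L\le|\lambda|\le Lh\}$. By (\ref{deff}), uniformly for $y=|\lambda|/h$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{scal}
f\sim h^2y(\pi+y/2),\qquad h\dot f/f\to(1+y/2\pi)^{-1}.
\end{equation}
Let $g_\lambda=K(\lambda)^{-1/2}\sum_j\overline{e_j(\lambda)}e_j$. Then $\int|g_\lambda|^2f=1$, $|g_\lambda(\lambda)|^2=K(\lambda)$, and
\begin{equation}\label{PF}
\|P\|_F^2=\int K(\lambda)\dot f(\lambda)\Big(\int|g_\lambda|^2\dot f\Big)d\lambda.
\end{equation}
Put $\gamma=(nh)^{-1/8}$, $m=\lceil\gamma n\rceil$ and $O_\lambda=[\lambda-\gamma h,\lambda+\gamma h]$. The next estimates are uniform in $\lambda\in E$. For $\mu\in O_\lambda$ we have $f(\mu)\sim f(\lambda)$. For $\mu\notin O_\lambda$, (\ref{w}) gives
$$f(\lambda)|D_m(\mu-\lambda)/m|^4\le Cn^2m^{-4}(\gamma h)^{-2}w(\mu)=o(1)\,w(\mu).$$
Hence, by (\ref{nik}) and (\ref{Kw}),
$$K(\lambda)f(\lambda)\le\frac n{2\pi}\Big(\int_{O_\lambda}|g_\lambda|^2f+o(1)\Big).$$
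For a lower bound, take $\hat x(\mu)=D_{n-m}(\mu-\lambda)D_m(\mu-\lambda)/m$, so that $\hat x(\lambda)=n-m$ and $\int|\hat x|^2\le2\pi n$. Since $f(\mu)\le C(h+|\mu|)^2$, the complement of $O_\lambda$ contributes $O(m^{-2}h^2(\gamma h)^{-3})=o(nf(\lambda))$ to $\int|\hat x|^2f$. Thus $K(\lambda)f(\lambda)\ge(1-o(1))n/2\pi$.

The two bounds show that $Kf\sim n/2\pi$ and $\int_{O_\lambda}|g_\lambda|^2f\to1$ on $E$. By (\ref{scal}) and (\ref{PF}),
$$\|P\|_F^2\ge(1-o(1))\frac n{2\pi}\int_E(\dot f/f)^2.$$
In the other direction, (\ref{fb}), (\ref{bessel}) and (\ref{low}) give
$$\|P\|_F^2\le(1+o(1))\frac n{2\pi}\int_E(\dot f/f)^2+\frac{Cn}{Lh}+Cn+CM^2.$$
The last two terms are $o(n/h)$. Since $\int_{\mathbb R}(1+|y|/2\pi)^{-2}dy=4\pi$, the result follows from (\ref{scal}) on letting $L\to\infty$. \qed

\begin{remark}
The function $1/K$ is a Christoffel function, and (\ref{Kw}) is an instance of the estimates known for doubling weights \cite{MT}. We proved it directly because the doubling constant of $f_h$ blows up as $h\to1$.
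\end{remark}

\section{Main result}\label{S3}

Let $n\ge2$ be arbitrary. The matrix $A_h$ is never scalar, because $\dot R_h$ is nonzero and has zero diagonal. In particular $I(h)>0$. The normalized score $T_h=I(h)^{-1/2}\partial_h\log p_h$ equals
$$T_h=\frac{\xi_h^TA_h\xi_h-\tr A_h}{2\sqrt{I(h)}}\ \text{ in case (K)},\qquad T_h=\frac{n\,\xi_h^TA_h\xi_h}{2\sqrt{I(h)}\,|\xi_h|^2}\ \text{ in case (U)}.$$
Its law under $\PP_h$ is obtained by replacing $\xi_h$ with a standard Gaussian vector. This law has no atoms and its support is an interval. Put $\eta(h)=\alpha\,\eps(h)^2/2\le\alpha/2$, and define $q_h^-$ and $q_h^+$ by
$$\PP_h(T_h<q_h^-)=\PP_h(T_h>q_h^+)=\frac{\alpha-\eta(h)}2.$$
To exclude values of $h$ far from the truth, we also use the mixture of likelihood ratios
$$\mathcal M_h=\int_0^1\frac{p_t}{p_h}\,\frac{\sqrt{I(t)}\,dt}{\pi(1+d(h,t)^2)}.$$
Our interval $J$ is the convex hull of the (possibly empty) set
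$$\mathcal C=\big\{h\in(0,1):\ q_h^-\le T_h\le q_h^+\ \text{ and }\ \mathcal M_h\le1/\eta(h)\big\}.$$
In case (U), it depends only on $X/|X|$.

\begin{theorem}\label{main}
In both cases {\rm(K)} and {\rm(U)}, for every $n\ge2$,
\begin{equation}\label{cov}
\PP_H(H\in J)\ge1-\alpha\qquad\text{for all values of the parameters.}
\end{equation}
Moreover, there are $c,C,n_0$, depending only on $\alpha$, such that the following hold for all $n\ge n_0$ and $H\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] For all $x>0$, $\PP_H(\sqrt{I(H)}\,|J|>x)\le Cx^{-c}$.
\item[\rm(ii)] In case {\rm(K)}, and in case {\rm(U)} if $H\le1-n^{-1/2}$,
$$\sqrt{I(H)}\;\E_H|J|\le2z+C\eps(H).$$
\item[\rm(iii)] Let $J'\subset(0,1)$ be any jointly measurable confidence set satisfying {\rm(\ref{cov})}, and let $|J'|$ be its Lebesgue measure. Then $\PP_H(\sqrt{I(H)}\,|J'|\ge c)\ge c$. Furthermore, for $1\le r\le\eps(H)^{-1/4}$,
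$$\sup_{h:\,d(h,H)\le r^2}\sqrt{I(h)}\;\E_h|J'|\ge2z-\frac Cr,$$
where in case {\rm(U)} the supremum also runs over $\sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
\begin{enumerate}
\item Along any sequence $(n,H)$ with $\eps(H)\to0$, take $r=\eps(H)^{-1/4}$. By Theorem \ref{T2}(b), $\eps(h)\asymp\eps(H)$ on the neighborhood in (iii). So the supremum in (iii) tends to $2z$ for $J$, and has lower limit at least $2z$ for every competitor. Some supremum is needed, since an interval can be shortened at one chosen parameter value \cite{Pr}.

\item In case (K) with $H$ fixed, Proposition \ref{Pinfo} gives
$$\E_H|J|\le\frac{\sqrt2\,z+o(1)}{\sqrt n\log n}.$$
The corresponding constant in \cite{BNP} is $\sqrt{213\log(2/\alpha)}/(4-4^{H^*})$. In \cite[Proposition 6]{BC} it is $\sqrt{2\kappa\log(2/\alpha)}$, where $\kappa\ge2$ depends on the filter and equals $16/3$ for second differences. Both exceed $\sqrt2\,z$ for every $\alpha$, every $H^*$ and every filter.

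\item If $H\to0$ and $nH\to\infty$, the optimal length is asymptotic to
$$\frac{2z}{\sqrt{2n\log^2n+n/H}}\ \text{ in case (K)},\qquad2z\sqrt{\frac Hn}\ \text{ in case (U)}.$$
If $nH$ stays bounded, it is of order $1/n$ in both cases. By comparison, the interval of \cite{BC} for case (U) has, before truncation to $[0,1]$, a deterministic length of order $n^{-1/2}$. The construction of $J$ uses no prior knowledge that $H$ is small.

\item The probability $\PP_h(T_h\le x)$ is a value of the distribution function of a Gaussian quadratic form. It is therefore a one-dimensional integral involving the eigenvalues of $A_h$ \cite{Im}. No simulation and no unspecified constant enter the definition of $J$. The constants $c,C,n_0$ appear only in the bounds on the length, and we have not evaluated them.

\item Several ingredients are classical: scale-invariant score tests \cite{KH}, mixtures of likelihood ratios \cite{Ro}, the control of a likelihood through Hellinger affinities \cite{IH}, and the expression of expected length through false coverage probabilities \cite{Pr}. Theorem \ref{T2} is what allows them to be used on the whole of $(0,1)$.
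\end{enumerate}
\end{remark}

\noindent{\bf Proof of Theorem \ref{main}.} The mixing measure in $\mathcal M_H$ has mass at most one, so $\E_H\mathcal M_H\le1$. By Markov's inequality, $\PP_H(H\notin\mathcal C)\le(\alpha-\eta(H))+\eta(H)$. This proves (\ref{cov}).

Now fix $n\ge n_0$ and $H$, and write $\eps$ for $\eps(H)$. From now on $\PP_h$ is the centered Gaussian law with covariance $\Sigma_h$. In case (U), this selects one value of $\sigma$ for each $h$. There is no loss, since $J$ is scale invariant, and since $J'$ still satisfies (\ref{cov}) if the data are first multiplied by a constant.

We index all objects by $u=\int_H^h\sqrt{I(s)}\,ds$ instead of $h$, and denote derivatives in $u$ by primes. By Theorem \ref{T2}(a), $u$ ranges over a half-line $(u_-,\infty)$ with $u_-<0$. Unless indicated, expectations are taken at $u=0$. Put $\mathcal L=\sqrt{I(H)}\,|J|$.

\smallskip
\textsl{Step 1: local behavior of the score.} Let $a_u=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ and $\tilde a_u=\Sigma^{-1/2}\Sigma''\Sigma^{-1/2}$. Then $a=A/\sqrt I$ and $\tilde a=\tilde A/I-A\dot I/(2I^2)$, where $\dot I=\tr(A(\tilde A-A^2))$. Theorem \ref{T2}(b) gives
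\begin{equation}\label{geo}
\|a_u\|_F^2=2,\qquad\|a_u\|+\|\tilde a_u\|_F+|(\log I)'(u)|\le C\eps(u).
\end{equation}
For the rest of this step, assume that $\eps$ is smaller than a suitable constant. The function $1/\eps(u)$ is $C$-Lipschitz and tends to $1$ at $u_-$. So, for some constant $c_*$, the range $|u|\le c_*/\eps$ lies in $(u_-,\infty)$, and $\eps(u)\asymp\eps$ on it. We work in this range.

The Gaussian score is $S(u)=\frac12(\xi_u^Ta_u\xi_u-\tr a_u)$. Differentiating, we get
$$S'(u)+1=\tfrac12(\xi_u^TD\xi_u-\tr D),\qquad D=\tilde a_u-2a_u^2,\qquad\|D\|_F\le C\eps.$$
The covariance matrix of $\xi_u$ has the same eigenvalues as $\Omega_u=\Sigma_0^{1/2}\Sigma_u^{-1}\Sigma_0^{1/2}$. By (\ref{geo}), $\|\Omega'\|\le C\eps\|\Omega\|$ and $\|\Omega'\|_F\le\sqrt2\|\Omega\|$. Gronwall's lemma gives $\|\Omega_u\|\le C$, and then $\|\Omega_u-\Id\|_F\le C|u|$. So the mean of $S'(u)+1$ is $O(\eps|u|)$ and its variance is $O(\eps^2)$. That is,
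\begin{equation}\label{loc}
\|S'(u)+1\|_{L^2}\le C\eps(1+|u|).
\end{equation}

For a standard Gaussian vector $\xi$ and any symmetric $D\ne0$, diagonalization and the Berry--Esseen theorem give
\begin{equation}\label{BE}
\sup_x\big|\PP(\xi^TD\xi-\tr D\le\sqrt2\|D\|_F\,x)-\Phi(x)\big|\le C\|D\|/\|D\|_F.
\end{equation}
The event $\{T_u\le x\}$ equals $\{\xi_u^TD\xi_u-\tr D\le x\}$, with $D=a_u/2$ in case (K) and $D=a_u/2-(x/n)\Id$ in case (U). The values of $2\|D\|_F^2$ are $1$ and $1+2x^2/n$, respectively. Since $1/n\le2\eps^2$, we get $|\PP_u(T_u\le x)-\Phi(x)|\le C\eps$ for $|x|\le z+1$. Therefore
\begin{equation}\label{quant}
|q_u^+-z|+|q_u^-+z|\le C\eps.
\end{equation}

\smallskip
\textsl{Step 2: distant values are excluded.} Here $\eps$ is arbitrary. Let $u^*=\sup\{|u|:u\in\mathcal C\}$, with $u^*=0$ if $\mathcal C$ is empty. We show that, for some constant $c_1>0$,
\begin{equation}\label{ustar}
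\E\,e^{c_1u^*}\le C/\eps.
\end{equation}
Let $Y(u)=\sqrt{p_u/p_0}$. Then $\E Y^2=1$, and $\E Y\le Ce^{-c|u|}$ by Theorem \ref{T2}(c). Also $\E Y'^2=\frac14\E_uT_u^2\le\frac14$. Indeed, $\E_uS(u)^2=1$, and $S(u)=T_u$ in case (K). In case (U), $S(u)$ is the product of $T_u$ and $|\xi_u|^2/n$, which are independent under $\PP_u$.

On any interval $V\subset(u_-,\infty)$ of length one,
$$\E\sup_VY^{3/2}\le\int_V\E\big(Y^{3/2}+\tfrac32Y^{1/2}|Y'|\big)\,du\le2\int_V(\E Y)^{1/2}du,$$
by the Cauchy--Schwarz inequality. Summing over such intervals shows that, for a small constant $c_0$, the variable $W=\sup_ue^{c_0|u|}Y(u)^2$ satisfies $\E W^{3/4}\le C$.

Next let $\Lambda=\int_0^1Y^2$ and $Z=\int_0^1Y'^2$. Since $|Y(v)-1|\le\sqrt{vZ}$, we have $Y\ge1/2$ on $[0,\min(1,1/(4Z))]$. So $1/\Lambda\le4+16Z$ and $\E(1/\Lambda)\le8$. It follows that $\E(W/\Lambda)^{3/8}\le C$.

If $u\in\mathcal C$, then Theorem \ref{T2}(b) gives
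$$\frac{c\,\Lambda}{(1+|u|)^2}\le Y(u)^2\mathcal M_u\le\frac{We^{-c_0|u|}}{\eta(u)}\le C\eps^{-2}(1+|u|)^2We^{-c_0|u|}.$$
Hence $e^{c_0|u|/2}\le C\eps^{-2}W/\Lambda$. This proves (\ref{ustar}) with $c_1=3c_0/16$.

\smallskip
\textsl{Step 3: proof of (i) and (ii).} Assume first the hypothesis of (ii), and let $h$ correspond to $u$. By Theorem \ref{T2}(a), $|u|\ge c|\sqrt{1+nh}-\sqrt{1+nH}|$, so $(\bar h/\bar H)^{1/2}\le1+C|u|$. In case (K) we also have $(1-h)/(1-H)\le e^{C|u|/\sqrt n}$. In case (U) the hypothesis gives $I(H)\asymp n/\bar H$. In both cases, using Theorem \ref{T2}(a) again,
$$\sqrt{I(H)/I(h)}\le C(1+|u|)e^{C|u|/\sqrt n}.$$
Now $\mathcal L$ is the integral of the left-hand side, with respect to $u$, over the convex hull of $\mathcal C$. After increasing $n_0$, we thus have $\mathcal L\le Ce^{c_1u^*/2}$. By (\ref{ustar}), this proves (ii) when $\eps$ is bounded below. With $r=1+(4/c_1)\log(1/\eps)$, it also gives
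\begin{equation}\label{far}
\E[\mathcal L\,\mathbf 1_{\{u^*>r\}}]\le C\eps^{-1}e^{-c_1r/2}\le C\eps.
\end{equation}

We may now assume $\eps$ so small that Step 1 applies on $[-r,r]$ and $\eps r^5\le1$. Let $\Xi=\int_{-r}^r|S'+1|\,du$, so that
$$|S(u)-S(0)+u|\le\Xi\ \text{ on }[-r,r],\qquad\|\Xi\|_{L^2}\le C\eps r^2.$$
Let $\Theta=0$ in case (K), and $\Theta=\sup_{|u|\le r}\big||\xi_u|^2/n-1\big|$ in case (U). In the latter case $(|\xi_u|^2)'=-2S(u)$, whence $\|\Theta\|_{L^2}\le\sqrt{2/n}+Cr^2/n\le C\eps$. On $\{u^*\le r\}$, (\ref{geo}) gives $\mathcal L\le Cr$. By Chebyshev's inequality,
\begin{equation}\label{bad}
\E[\mathcal L\,\mathbf 1_{\{u^*\le r,\ \max(\Xi,\Theta)>1\}}]\le C\eps^2r^5\le C\eps.
\end{equation}

Consider the remaining event $\{u^*\le r,\ \Xi\le1,\ \Theta\le1\}$. By (\ref{quant}), every $u\in\mathcal C$ satisfies $|S(u)|\le(z+C\eps)(1+\Theta)$, and hence $|u|\le|S(0)|+C$. For $u_1<u_2$ in $\mathcal C$,
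$$u_2-u_1=S(u_1)-S(u_2)+\int_{u_1}^{u_2}(S'+1)\,du.$$
Moreover $\sqrt{I(H)/I(h)}\le1+C\eps|u|$ on $[-r,r]$, by (\ref{geo}). On this event, therefore,
$$\mathcal L\le2(z+C\eps)(1+\Theta)+\int_{-r}^r\big(|S'(u)+1|+C\eps|u|\big)\mathbf 1_{\{|u|\le|S(0)|+C\}}\,du.$$
By (\ref{loc}), the expectation of the integral is at most
$$C\eps\int_{\mathbb R}(1+|u|)\,\PP(|S(0)|\ge|u|-C)^{1/2}du\le C\eps.$$
Here we used $\E S(0)^6\le C$, which holds for every centered Gaussian quadratic form of variance one. Together with (\ref{far}) and (\ref{bad}), this proves (ii).

Under the hypothesis of (ii), statement (i) follows from Markov's inequality. Otherwise $\eps\ge1/2$, so $\E e^{c_1u^*}\le C$. Since (\ref{geo}) always gives $\mathcal L\le Ce^{Cu^*}$, (i) holds in this case too.

\smallskip
\textsl{Step 4: proof of (iii).} We identify $J'$ with its image in the variable $u$. As $\E_u|S(u)|\le1$, the total variation distance between $\PP_0$ and $\PP_u$ is at most $|u|/2$. So $\PP_0(u\in J')\ge(1-\alpha)/2$ for $0\le u\le1-\alpha$. The variable $\int_0^1\mathbf 1_{\{u\in J'\}}du$ thus lies in $[0,1]$ and has mean at least $(1-\alpha)^2/2$. By (\ref{geo}), it is at most $C\sqrt{I(H)}\,|J'|$. This proves the first claim.

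For the second claim we may assume that $r$ is large, since the bound is otherwise trivial. Then $\eps\le r^{-4}$ is small, and Step 1 applies with any $u\in[-r^2,r^2]$ as origin. Fix $|u|\le r^2-r$ and put
$$\Lambda_u=\int_{-r}^r\frac{d\PP_{u+v}}{d\PP_u}\,dv,\qquad\Xi_u=\int_{-r}^r|S'(u+v)+1|\,dv.$$
By (\ref{loc}), $\E_u\Xi_u\le C\eps r^2$. Since $\log(d\PP_{u+v}/d\PP_u)\ge vS(u)-v^2/2-r\Xi_u$, we have $\Lambda_u\ge e^{-r\Xi_u}g(S(u))$, where
$$g(s)=\int_{-r}^re^{vs-v^2/2}dv=\frac{\Phi(r-s)-\Phi(-r-s)}{\Phi'(s)}.$$
The function $g$ is even and increases with $|s|$. Let $k=g(z)\le1/\Phi'(z)$. Then
$$\Lambda_u\mathbf 1_{\{u\in J'\}}\ge\min\{g(S(u)),k\}-k\mathbf 1_{\{u\notin J'\}}-kr\,\Xi_u.$$
The function $\min\{g,k\}$ has total variation at most $2k$. So (\ref{BE}) gives
$$\E_u\min\{g(S(u)),k\}\ge\int_{-z}^zg\,\Phi'+k\alpha-C\eps\ge2z\big(1-2\Phi(z-r)\big)+k\alpha-C\eps.$$
Since $\PP_u(u\notin J')\le\alpha$ and $\eps r^3\le1/r$, we obtain $\E_u[\Lambda_u\mathbf 1_{\{u\in J'\}}]\ge2z-C/r$.

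Let $\mathcal L_r=\int_{-r^2}^{r^2}\mathbf 1_{\{u\in J'\}}du$. By Fubini's theorem,
$$\frac1{2r^2}\int_{-r^2}^{r^2}\E_v\mathcal L_r\,dv\ge\frac1{2r^2}\int_{|u|\le r^2-r}\E_u[\Lambda_u\mathbf 1_{\{u\in J'\}}]\,du\ge\Big(1-\frac1r\Big)\Big(2z-\frac Cr\Big).$$
Finally, (\ref{geo}) gives $\sqrt{I(h)}\,|J'|\ge e^{-C\eps r^2}\mathcal L_r$ whenever $d(h,H)\le r^2$. As $\eps r^2\le r^{-2}$, the claim follows. \qed

\medskip
The intervals of \cite{BNP,BC} come with a deterministic bound on their length, whereas Theorem \ref{main} bounds the expected length. We close by showing that in case (K) the constant $\sqrt2\,z$ can also be reached deterministically, with coverage \textsl{equal} to $1-\alpha$. This second bound does not capture the gain near the boundary.

For $m\ge3$, let $V$ be the vector of second differences $X_{k+1}-X_k$ with $1\le k<n$ and $k\not\equiv0,-1\pmod m$. Let $\nu$ be its dimension and $\delta^{2H}W_H$ its covariance matrix. Let $\kappa$ be the supremum over $h\in(0,1)$ of the largest eigenvalue of $W_h^{-1}\dot W_h$. Denote by $\chi_-$ and $\chi_+$ the quantiles of order $\alpha/2$ and $1-\alpha/2$ of the $\chi^2_\nu$ law.

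\begin{prop}
In case {\rm(K)}, one has $\kappa\le Cm^4$ for all $n\ge2$ and $m\ge3$. Whenever $\kappa<2\log(1/\delta)$, the set
$$J_0=\{h\in(0,1):\chi_-\le\delta^{-2h}V^TW_h^{-1}V\le\chi_+\}$$
is an interval, and
$$\PP_H(H\in J_0)=1-\alpha\ \text{ for all }H\in(0,1),\qquad|J_0|\le\frac{\log(\chi_+/\chi_-)}{2\log(1/\delta)-\kappa}.$$
If $m\to\infty$ and $m^4=o(\log n)$, this bound is at most $(\sqrt2\,z+o(1))/(\sqrt n\log n)$.
\end{prop}

\noindent{\bf Proof.} Extend $y\in\mathbb R^\nu$ by zero to a sequence on $\mathbb Z$, and let $x_k=(\nabla y)_k=y_k-y_{k-1}$. Then $y^TW_hy=x^TR_hx$. Both $y$ and $\nabla y$ vanish on $m\mathbb Z$, so the Cauchy--Schwarz inequality on each block gives $|y|\le m|\nabla y|\le m^2|\nabla^2y|$.

By (\ref{deff}) and (\ref{fb}), $f_h\ge c|1-e^{i\lambda}|^2$ and $|1-e^{i\lambda}|^2\dot f_h\le C$. Hence $x^TG_hx\ge c|\nabla^2y|^2$ and $x^T\dot G_hx\le C|y|^2$. By (\ref{beta}), $\partial_h\log(x^TR_hx)\le Cm^4$, which is the bound on $\kappa$.

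The logarithm of $\delta^{-2h}V^TW_h^{-1}V$ has derivative at least $2\log(1/\delta)-\kappa$. This shows that $J_0$ is an interval and bounds its length. At $h=H$ the statistic has the $\chi^2_\nu$ law, which gives the coverage. If $m\to\infty$, then $\nu\sim n$ and $\log(\chi_+/\chi_-)\sim2z\sqrt{2/n}$, and the last claim follows. \qed

\end{document}
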